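\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Extreme Value Theory without Smoothness -- How Many Neighbors Can the GPD Classifier Use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GPD classifier decides whether a new point is known by fitting a generalized Pareto distribution to its $k$ smallest distances from $n$ training points and extrapolating the fit. Its model asks only for a continuous density, whereas the theory of tail extrapolation rests on second order conditions. We determine for which $k$ the method works when no such condition is imposed. We show that, for every density, the bias of the fitted shape parameter is square summable over scales, and that continuity implies nothing stronger. As a consequence, the extrapolation recovers the level sets of every density, for all $n$ outside a set of logarithmic density zero, if and only if $\log k=O(\sqrt{\log n})$. For asymptotic normality of the shape estimate the exact condition is $k=O(\log n)$. The same condition governs the GPD approximation in total variation, for the Euclidean distance in dimension at least two and densities of locally finite entropy. Beyond these thresholds the failure can be complete. There are continuous densities arbitrarily close to the Gaussian for which, with $k=n^a$, each point outside a central ball is marked as known with probability tending to one.
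\end{abstract}

\section{Introduction}

An open set classifier has to recognize points that belong to none of the classes seen during training. Since no such points are available in advance, its hyper parameters cannot be tuned on labeled examples, and theory has to say which values are safe.

The GPD classifier (GPDC) of \citet{ve} has one hyper parameter, the number $k$ of nearest neighbors. It fits a generalized Pareto distribution (GPD) to the $k$ smallest distances between a new point and the $n$ training points. It then tests two quantities: the fitted shape parameter, and the extrapolated radius of a ball of probability $1/n$. The training density is assumed to be continuous. Under this assumption Vignotto and Engelke prove that the shape estimate is consistent whenever $k\to\infty$ and $k/n\to0$. For its normality they appeal to a second order condition, and they suggest that the precise value of $k$ matters little if it is small enough.

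We ask how small $k$ has to be if the density is only continuous, or entirely arbitrary. One expects that no unbounded $k$ will do, because the modulus of continuity can be arbitrarily bad. This is correct if convergence is required along all sample sizes. However, a density cannot be bad at too many scales, and a sharp theory appears once a negligible set of sample sizes is discarded. We say that $e_n\to0$ \emph{for most $n$} if, for every $\delta>0$,
$$\sum_{n\le N:\ e_n>\delta}\frac1n=o(\log N).$$
For nondecreasing $k=k_n\to\infty$ with $k/n\to0$, our main results are the following.
\begin{itemize}
\item The radius test converges to the density level set test, for every density and most $n$, if and only if $\log k=O(\sqrt{\log n})$.
\item The shape estimate is asymptotically normal without bias, for every density and most $n$, if and only if $k=O(\log n)$.
\item For the Euclidean distance in dimension $p\ge2$, the joint law of the $k$ exceedances approaches the GPD model in total variation, for every density of locally finite entropy and most $n$, if and only if $k=O(\log n)$. The entropy condition cannot be weakened. For $p=1$, or for the maximum norm, no unbounded $k$ has this property.
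\item If $k=\lfloor n^a\rfloor$ with $0<a<1$, an arbitrarily small continuous perturbation of the density can move the rejections of the GPDC into any prescribed open set whose probability exceeds the nominal level. This happens along all sample sizes.
\end{itemize}
The three thresholds come from a series test that describes exactly the sets of sample sizes along which failure is possible.

Section \ref{sec_rel} reviews the literature and Section \ref{sec_evt} sets up the tail approximation for distances. Section \ref{sec_gpdc} bounds the bias of the GPDC and shows that the bound is attained. Section \ref{sec_tv} treats total variation. In Section \ref{sec_app} we apply these results to the choice of $k$.

\section{Related Work}\label{sec_rel}

The shape statistic of the GPDC is the estimator of \citet{hill} applied to reciprocal distances, and the radius is the quantile estimator of \citet{weissman}. Their limit theory requires a condition that ties $k$ to the rate at which the tail approaches a power law \citep{ht,dhf}. Conditions of this kind also underlie the bounds on the GPD approximation in Wasserstein distance \citep{bdv} and in Hellinger distance \citep{pr}. We show that, for distances from a typical point, a weak form of such a rate holds automatically.

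The same statistic is a standard estimator of local intrinsic dimension \citep{lb,amsaleg}. For fixed $k$, sample averages of this and related statistics have been studied under mild assumptions by \citet{py} and \citet{ong}. The closest work on its bias is \citet{dutta}, who compute the leading term for densities with four derivatives. Without extrapolation, nearest neighbor distances give consistent density estimates \citep{lq} and anomaly scores with known guarantees \citep{gu}. No rate of density estimation holds for all densities \citep{devroye}. We know of no earlier result that gives a range of unbounded $k$ for normality, extrapolation or total variation approximation without a smoothness assumption.

Our tools come from harmonic analysis. Lemma \ref{lem_osc} is a form of the oscillation inequalities of \citet{jkrw} and \citet{jrw}, and we follow their comparison with dyadic martingales. \citet{tt} use a related square function to characterize rectifiable measures. The proof of Lemma \ref{lem_sph} uses a splitting by height that is standard for rough operators such as lacunary spherical means; see \citet{calderon} and \citet{stw}. The bounded products in Lemma \ref{lem_W} are a device of \citet{sz}.

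\section{Extreme Value Theory}\label{sec_evt}

Fix a norm on $\R^p$. Let $B(x,r)$ be the closed ball, $v$ the volume of $B(0,1)$, and $A_ru(x)$ the average of a function $u$ over $B(x,r)$. The letter $C$ denotes constants that may change from line to line.

The training points $X_1,\dots,X_n$ and a known test point $X_0$ are independent with density $f$. Throughout, $k=k_n$ is \emph{intermediate}, that is, $k\to\infty$ and $k/n\to0$, and $n$ is so large that $2\le k\le n-2$. Let $D_{(1)}\le\dots\le D_{(n)}$ be the distances from $x$ to the training points. The threshold, the shape estimate and its centered version are
$$r_n(x)=D_{(k+1)},\qquad \widehat\xi_n(x)=\frac1k\sum_{i=1}^k\log\frac{D_{(i)}}{r_n(x)},\qquad H_n(x)=p\,\widehat\xi_n(x)+1.$$
We record the scale at which they operate by the integer
$$\ell(n)=\lfloor\log(n/k_n)\rfloor.$$

Let $P_{x,r}$ be the law of $(\|X_1-x\|/r)^p$ given $\|X_1-x\|\le r$, so that
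\begin{equation}\label{eq_cdf}
P_{x,r}[0,y]=y\,\frac{A_{ry^{1/p}}f(x)}{A_rf(x)},\qquad 0<y\le1.
\end{equation}
Conditionally on $r_n(x)=r$, the values $(D_{(i)}/r)^p$, $i\le k$, are an ordered independent sample from $P_{x,r}$. The GPD model for the negated distances, with endpoint zero and shape $-1/p$, states that $P_{x,r}$ is uniform. The conditional mean of $H_n(x)$ is the bias
\begin{equation}\label{eq_bias}
b(x,r)=\frac{\psi_r*f(x)}{A_rf(x)}=\frac1{A_rf(x)}\int_0^1\{A_rf(x)-A_{ry^{1/p}}f(x)\}\,dy,
\end{equation}
where $\psi(z)=v^{-1}(1+p\log\|z\|)\mathbf 1\{\|z\|\le1\}$ has integral zero and $\psi_r=r^{-p}\psi(\cdot/r)$.

Call $x$ \emph{regular} if $A_rf(x)\to f(x)\in(0,\infty)$ as $r\to0$. In this case $\inf_{r\le1}A_rf(x)>0$. By Lebesgue's differentiation theorem, $X_0$ is almost surely regular. The following facts are standard.

\begin{lemma}\label{lem_basic}
At a regular point, $nv\,r_n(x)^p/k\to1/f(x)$ in probability, and
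$$H_n(x)=b(x,r_n(x))+k^{-1/2}Z_n(x),$$
where $Z_n(x)$ converges in distribution to $N(0,1)$.
\end{lemma}

\begin{proof}
The probability of $B(x,r_n(x))$ is the $(k+1)$th of $n$ uniform order statistics, so it equals $(k/n)\{1+o_P(1)\}$. This gives the first claim. By \eqref{eq_cdf}, $P_{x,r}[0,y]/y\to1$ uniformly in $y$ as $r\to0$. Hence all moments of $-\log y$ under $P_{x,r}$ converge to those of a standard exponential variable. The Berry--Esseen theorem, applied conditionally on $r_n(x)$, gives the second claim.
\end{proof}

\section{The GPD Classifier}\label{sec_gpdc}

\subsection{Algorithm description}

The extrapolated radius of the GPDC is $\widehat\rho_n(x)=r_n(x)\,k^{\widehat\xi_n(x)}$. For a level $\alpha\in(0,1)$ the algorithm runs as follows.
\begin{enumerate}
\item Compute the shape and the radius at each $X_i$ from the other $n-1$ training points. Let $s_n$ and $t_n$ be the empirical $(1-\alpha/2)$-quantiles of these jackknife shapes and radii.
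\item Mark $x$ as unknown if $\widehat\xi_n(x)>s_n$ or $\widehat\rho_n(x)>t_n$, and as known otherwise.
\end{enumerate}
Deleting one training point affects none of our estimates, so every expansion proved below at $X_0$ also holds for the jackknife statistics at $X_i$.

By Lemma \ref{lem_basic}, at a regular point,
\begin{equation}\label{eq_rad}
\log\{nv\,\widehat\rho_n(x)^p\}=-\log f(x)+H_n(x)\log k+o_P(1).
\end{equation}
The radius is meant to measure the density, but extrapolation multiplies the error of the shape by $\log k$. Let $[\tau_-,\tau_+]\subset(0,\infty)$ be the set of $\alpha/2$-quantiles of $f(X_0)$, usually a single point. We measure the disagreement between the radius test and the level set test by
$$L_n=P\{f(X_0)<\tau_-,\ \widehat\rho_n(X_0)\le t_n\}+P\{f(X_0)>\tau_+,\ \widehat\rho_n(X_0)>t_n\}.$$
If $L_n\to0$, the GPDC has limiting power one against every unknown class with a density carried by $\{0<f<\tau_-\}$. With $\Phi$ the standard normal distribution function, we measure the error of the normal approximation by
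$$K_n=\E\sup_z\big|P\{\sqrt k\,H_n(X_0)\le z\mid X_0\}-\Phi(z)\big|.$$

\subsection{A second order condition that always holds}

Put $I_j=[2^{-j-1},2^{-j}]$ and $O_ju(x)=\sup_{r,r'\in I_j}|A_ru(x)-A_{r'}u(x)|$. We include the proof of the next lemma because its decomposition is used again in Section \ref{sec_tv}.

\begin{lemma}[cf.\ \citealp{jrw}]\label{lem_osc}
For every density, $\sum_{j\ge0}O_jf(x)^2<\infty$ for almost every $x$.
\end{lemma}

\begin{proof}
Let $E_i$ denote averaging over the dyadic cubes of side $2^{-i}$. Suppose that $E_iu=0$ and $i\ge j$. For $r\in I_j$, only the cubes that meet the boundary of $B(x,r)$ contribute to $A_ru(x)$. They lie in $B(x,C2^{-j})$ and have total volume at most $C2^{j-i}2^{-jp}$. The Cauchy--Schwarz inequality gives $(O_ju)^2\le C2^{j-i}A_{C2^{-j}}\{(E_i|u|)^2\}$, and so
\begin{equation}\label{eq_fine}
\|O_ju\|_2\le C2^{-(i-j)/2}\,\big\|E_i|u|\big\|_2.
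\end{equation}
Suppose instead that $E_iu=u$ and $i\le j$. Then $O_ju$ vanishes on all but a proportion $C2^{i-j}$ of each cube of side $2^{-i}$. It is at most twice the maximum of $|u|$ over a bounded number of nearby cubes. Thus $\|O_ju\|_2\le C2^{-(j-i)/2}\|u\|_2$. Applying the two bounds to the orthogonal differences $E_{i+1}u-E_iu$, $i\in\mathbb Z$, and using Young's inequality for sequences, we obtain
\begin{equation}\label{eq_L2}
\sum_j\|O_ju\|_2^2\le C\|u\|_2^2,\qquad u\in L^2.
\end{equation}

Now take the Calder\'on--Zygmund decomposition at a height $M\ge1$. Among the maximal dyadic cubes on which the mean of $f$ exceeds $M$, let $\Omega_i$ be the union of those of side $2^{-i}$. Write
\begin{equation}\label{eq_CZ}
f=f^\circ+\sum_iu_i,\qquad u_i=(f-E_if)\mathbf 1_{\Omega_i},\qquad \Omega^*=\bigcup_i\{x:\operatorname{dist}(x,\Omega_i)\le2^{-i}\}.
\end{equation}
The $\Omega_i$ are disjoint with total volume at most $1/M$, and $\Omega^*$ has volume at most $C/M$. The function $f^\circ$ is bounded and integrable, so \eqref{eq_L2} applies to it. Moreover $E_i|u_i|\le2^{p+1}M\mathbf 1_{\Omega_i}$, and outside $\Omega^*$ we have $O_ju_i=0$ for $i<j$. By \eqref{eq_fine} and Young's inequality, $\sum_j(O_j\sum_iu_i)^2$ has integral at most $CM$ over the complement of $\Omega^*$. The series in the lemma is therefore finite almost everywhere outside $\Omega^*$. Let $M\to\infty$.
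\end{proof}

The next lemma turns a pointwise statement of this type into a deterministic rate.

\begin{lemma}\label{lem_transfer}
Suppose that $0\le\beta(x,r)\le\beta_j(x)$ for $r\in I_j$, $j\ge0$, where the $\beta_j$ are measurable and $S=\sum_j\beta_j(X_0)^2$ is almost surely finite. Then there is a positive square summable sequence $(\eps_\ell)$ such that $\beta(X_0,r_n(X_0))=O_P(\eps_{\ell(n)})$ for every intermediate sequence.
\end{lemma}

\begin{proof}
Put $j_\ell=\lfloor\ell/(p\log2)\rfloor$ and
$$R_\ell=\sum_{j\ge0}2^{-|j-j_\ell|}\frac{\beta_j(X_0)^2}{1+S},\qquad \eps_\ell^2=2^{-\ell}+\E R_\ell.$$
Since $\sum_\ell R_\ell\le C$, the sequence $(\eps_\ell)$ is square summable. Choose $J_n$ with $r_n(X_0)\in I_{J_n}$. Lemma \ref{lem_basic} gives $J_n-j_{\ell(n)}=O_P(1)$. With probability tending to one, $J_n\ge0$ and
$$\beta(X_0,r_n(X_0))^2\le2^{|J_n-j_{\ell(n)}|}\,(1+S)\,R_{\ell(n)}.$$
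The first two factors are $O_P(1)$, and the third is $O_P(\eps_{\ell(n)}^2)$ by Markov's inequality.
\end{proof}

\begin{theorem}\label{thm_upper}
For every norm and every density there is a positive sequence $(\eps_\ell)$ with $\sum_\ell\eps_\ell^2<\infty$ such that, for every intermediate sequence,
$$b(X_0,r_n(X_0))=O_P(\eps_{\ell(n)}).$$
Along any sequence of sample sizes, $K_n\to0$ if $\eps_{\ell(n)}\sqrt k\to0$, and $L_n\to0$ if $\eps_{\ell(n)}\log k\to0$.
\end{theorem}

\begin{proof}
Let $\Delta(x,r)^2=\int_0^1\{A_{ry^{1/p}}f(x)-A_rf(x)\}^2dy$. For $r\in I_j$, the difference in braces is bounded in absolute value by $\sum_{i\ge j}O_if(x)\mathbf 1\{ry^{1/p}\le2^{-i}\}$. By Minkowski's inequality,
\begin{equation}\label{eq_Delta}
\sup_{r\in I_j}\Delta(x,r)\le C\sum_{i\ge j}2^{-p(i-j)/2}O_if(x).
\end{equation}
By Lemma \ref{lem_osc} the right side is square summable in $j$ for almost every $x$. Since $|b|\le\Delta/A_rf$ by \eqref{eq_bias}, Lemma \ref{lem_transfer} gives the first assertion. The assertion on $K_n$ follows from Lemma \ref{lem_basic} and bounded convergence.

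Suppose that $\eps_{\ell(n)}\log k\to0$. Then $H_n(X_0)\log k=o_P(1)$, and \eqref{eq_rad} shows that $\widehat f_n=1/(nv\widehat\rho_n^{\,p})$ satisfies $\widehat f_n(X_0)=f(X_0)+o_P(1)$. Let $\widehat f^{(i)}$ be the jackknife version at $X_i$. By exchangeability and Markov's inequality, for each $\delta>0$ the proportion of indices with $|\widehat f^{(i)}-f(X_i)|>\delta$ is $o_P(1)$. Hence the empirical law of the $\widehat f^{(i)}$ converges weakly, in probability, to the law of $f(X_0)$. Its $\alpha/2$-quantile $1/(nvt_n^p)$ is therefore within $o_P(1)$ of $[\tau_-,\tau_+]$. The radius test rejects exactly when $\widehat f_n(X_0)$ is below this quantile, so $L_n\to0$.
\end{proof}

\subsection{Limitation of the GPDC}

We now show that a continuous density can have a bias that exceeds any given square summable sequence, and that the bias can be placed where we wish. A lacunary cosine series has the right bias, but it is unbounded unless its coefficients are absolutely summable. The next lemma removes this obstacle.

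Write $\bar x$ for the first coordinate of $x$. On functions of $\bar x$, convolution with $\psi_r$ is convolution on the line with $\phi_r=r^{-1}\phi(\cdot/r)$, where $\phi$ is the first marginal of $\psi$. The function $\phi$ is even, has compact support and has integral zero. From $v\psi=\mathbf 1_{B(0,1)}-p\int_0^1\mathbf 1_{B(0,s)}\,ds/s$ we get $\|\phi(\cdot+h)-\phi\|_1\le C|h|^{1/2}$. Hence $\widehat\phi(\omega)=\int\phi(t)\cos(\omega t)\,dt$ satisfies
\begin{equation}\label{eq_hatphi}
|\widehat\phi(\omega)|\le C\min(\omega,1/\omega)^{1/2},\qquad\omega>0.
\end{equation}
Moreover $\int t^2\phi(t)\,dt$ is a positive multiple of $\int_0^1(1+\log y)y^{2/p}dy>0$. Thus $\widehat\phi(\omega)\ne0$ for all small $\omega>0$. We use the transcendental base $\lambda=e^2$.

\begin{lemma}\label{lem_W}
Let $(a_j)_{j\ge0}$ be positive and square summable, with $1/2\le a_{j+1}/a_j\le2$. There is a bounded continuous function $W$ on $\R$ such that, for every compact $\Theta\subset(0,\infty)$,
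$$\frac1{a_j}\sup_{\theta\in\Theta}\Big|\phi_{\theta\lambda^{-j}}*W(t)-\sum_{m\ge-j}a_{j+m}\,\widehat\phi(\theta\lambda^m)\cos(\lambda^{j+m}t)\Big|\to0,\qquad j\to\infty,$$
in Lebesgue measure on bounded intervals.
\end{lemma}

\begin{proof}
Split the indices into consecutive finite blocks $J_1,J_2,\dots$ with $\sum_{j\in J_l}a_j^2\le C16^{-l}$. For $j\in J_l$ define
$$\Pi_j(t)=\prod_{m\in J_l,\ m<j}\{1+\mathrm i\,2^la_m\cos(\lambda^mt)\},\qquad Q_j(t)=a_j\cos(\lambda^jt)\operatorname{Re}\Pi_j(t).$$
Any product of distinct factors from one block has modulus at most $\exp(\frac124^l\sum_{m\in J_l}a_m^2)\le C$. By telescoping, the sum of the $Q_j$ over an initial segment of $J_l$ is $2^{-l}$ times the imaginary part of such a product. Hence $W=\sum_jQ_j$ converges uniformly, and $W$ is bounded and continuous.

We need two properties of $\Pi_j$. First, $2^la_m\le C2^{-l}$ on $J_l$, so $\|\Pi_j'\|_\infty\le C2^{-l}\lambda^j=o(\lambda^j)$. Second,
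$$\Pi_j(t)=\exp\Big\{\mathrm i\,2^l\sum_{m\in J_l,\ m<j}a_m\cos(\lambda^mt)+O(4^{-l})\Big\}.$$
For $m\neq m'$, the integral of $\cos(\lambda^mt)\cos(\lambda^{m'}t)$ over an interval is $O(\lambda^{-\max(m,m')})$. On a bounded interval the exponent therefore has $L^2$ norm $O(2^{-l})$, and $\Pi_j\to1$ in measure.

The frequencies of $Q_j$ have absolute value in $[\lambda^j/2,2\lambda^j]$. Take a Schwartz function $\zeta$ whose Fourier transform vanishes at zero and equals one for $1/2\le|\omega|\le2$. Then $Q_j=\zeta_s*Q_j$, where $s=\lambda^{-j}$ and $\zeta_s=s^{-1}\zeta(\cdot/s)$. We have $\|\phi_r*\zeta_s\|_1\le Cr/s$ because $\int\phi=0$. We also have $\|\phi_r*\zeta_s\|_1\le C(s/r)^{1/2}$, by $\int\zeta=0$ and the $L^1$ modulus of continuity of $\phi$. For $r=\theta\lambda^{-j}$ with $\theta\in\Theta$, this gives
$$\|\phi_r*Q_{j+m}\|_\infty\le Ca_{j+m}\lambda^{-|m|/2}\le Ca_j(2/e)^{|m|}.$$
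By \eqref{eq_hatphi}, the terms of the sum in the statement obey the same summable bound. It thus suffices to compare the terms for a fixed $m$. The bound on $\Pi_{j+m}'$ gives, uniformly in $t$ and $\theta$,
$$\phi_r*Q_{j+m}(t)=a_{j+m}\big\{\widehat\phi(\theta\lambda^m)\cos(\lambda^{j+m}t)\operatorname{Re}\Pi_{j+m}(t)+o(1)\big\}.$$
Since $\Pi_{j+m}\to1$ in measure, the lemma follows.
\end{proof}

\begin{theorem}\label{thm_lower}
Fix any norm. Let $g$ be a strictly positive Lipschitz density, $U$ a bounded open set with $\int_Ug>\alpha$, and $\eta\in(0,1)$. Let $(c_\ell)$ be nonnegative and square summable. There is a continuous density $f$, with $|f/g-1|\le\eta$ and $f=g$ outside $U$, such that the following holds for every intermediate sequence, as $n\to\infty$ in any infinite set $\cN$.
\begin{itemize}
\item[(a)] If $\inf_{n\in\cN}c_{\ell(n)}\sqrt{k_n}>0$, then $\liminf K_n\ge\alpha/2$.
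\item[(b)] If $\inf_{n\in\cN}c_{\ell(n)}\log k_n>0$, then $\liminf L_n>0$ and, for every $x\notin U$,
$$P(\text{the GPDC marks $x$ as unknown})\to0.$$
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The density.} Put $c_j'=2^{-j}+\max\{c_\ell:\lfloor\ell/(2p)\rfloor=j\}$. Choose positive $M_j\to\infty$ with $\sum_j(M_jc_j')^2<\infty$, and let $a_j=\sum_i2^{-|i-j|}M_ic_i'$. This sequence satisfies the assumptions of Lemma \ref{lem_W}. Let $W$ be the resulting function. Take a smooth $\chi\ge0$ with compact support in $U$ such that $U_0=\{\chi>0\}$ has $\int_{U_0}g>\alpha$, and set
$$f(x)=g(x)+\delta\chi(x)\{W(\bar x)-W_0\}.$$
The constant $W_0$ makes the perturbation integrate to zero, and $\delta>0$ is so small that $|f/g-1|\le\eta$. Every point is regular, and $P(X_0\in U_0)>\alpha$. Since $g$ and $\chi$ are Lipschitz and $W$ is bounded,
\begin{equation}\label{eq_lin}
\psi_r*f(x)=\delta\chi(x)\,\phi_r*W(\bar x)+O(r).
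\end{equation}

\emph{The limit of the shape statistic.} From now on let $j=\lfloor\ell(n)/(2p)\rfloor$, so that $\lambda^j(k/n)^{1/p}\in[e^{-2},1]$ and $a_j\ge M_jc_{\ell(n)}$. The assumption of (b) implies that of (a), so in both cases $a_j\sqrt k\to\infty$. Also $r_n(x)=O_P(\lambda^{-j})=o_P(a_j)$, because $a_j\ge2^{-j}a_0$. Lemma \ref{lem_basic}, \eqref{eq_bias} and \eqref{eq_lin} give
\begin{equation}\label{eq_out}
H_n(x)=o_P(a_j),\qquad x\notin U.
\end{equation}

It suffices to prove the assertions along a further subsequence of any given subsequence. We may therefore assume that $\lambda^j(k/n)^{1/p}\to\theta$, and that $a_{j+m}/a_j\to\gamma_m\in[2^{-|m|},2^{|m|}]$ for each $m\in\mathbb Z$. Then $\lambda^jr_n(x)\to\theta(x)=\theta\{vf(x)\}^{-1/p}$ in probability. Define
$$\sigma_m(x)=\frac{\delta\chi(x)}{f(x)}\,\gamma_m\,\widehat\phi\{\theta(x)\lambda^m\},\qquad G_j(x)=\sum_{m\in\mathbb Z}\sigma_m(x)\cos(\lambda^{j+m}\bar x).$$
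The $\sigma_m$ are continuous and bounded by $C(2/e)^{|m|}$. Since $\bar X_0$ has a density, Lemma \ref{lem_W} and \eqref{eq_lin} yield
\begin{equation}\label{eq_G}
H_n(X_0)/a_j=G_j(X_0)+o_P(1).
\end{equation}

Because $\lambda$ is transcendental, $\sum_mq_m\lambda^m\ne0$ for every nonzero, finitely supported integer sequence $(q_m)$. By the Riemann--Lebesgue lemma, $X_0$ and any finitely many of the angles $\lambda^{j+m}\bar X_0$ modulo $2\pi$ converge jointly in law to $X_0$ and uniform angles $\vartheta_m$, all independent. Thus $G_j(X_0)$ converges in law to
$$G=\sum_m\sigma_m(X_0)\cos\vartheta_m.$$
For $x\in U_0$ some $\sigma_m(x)$ is nonzero, so the law of $G$ given $X_0=x$ is symmetric and has no atoms. Hence $P(G>0)=P(X_0\in U_0)/2>\alpha/2$. Fix $z>0$ with $P(G>2z)>\alpha/2$. Then $\liminf P\{\sqrt kH_n(X_0)>za_j\sqrt k\}>\alpha/2$, which proves (a).

\emph{The thresholds.} The variables $G_j(X_i)$ are independent, and \eqref{eq_G} holds for each jackknife statistic with identically distributed remainders. By Chebyshev's and Markov's inequalities, with probability tending to one, more than a proportion $\alpha/2$ of the jackknife values of $H_n/a_j$ exceed $z$. On this event $ps_n+1\ge za_j$. By \eqref{eq_out}, the shape test rejects a point $x\notin U$ with probability tending to zero.

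In case (b) we also have $a_j\log k\to\infty$. By \eqref{eq_rad},
$$\frac{\log(nv\,\widehat\rho_n^{\,p})}{a_j\log k}=\frac{H_n}{a_j}+o_P(1),$$
both at a fixed point and for the jackknife statistics. The same argument therefore applies to the radius test. Finally, bounded convergence gives $\liminf L_n\ge P\{X_0\notin U,\ f(X_0)<\tau_-\}$. This is positive, because $f>0$ everywhere and $U\cup\{f\ge\tau_-\}$ has finite volume.
\end{proof}

Outside $U$ the density is unchanged. The damage is transmitted through the calibration: the jackknife statistics inside $U$ fluctuate so much that they push both thresholds out of reach of the other points.

\section{The GPD Approximation}\label{sec_tv}

\subsection{Euclidean distance}

Theorem \ref{thm_upper} concerns one statistic of the exceedances. To justify the GPD likelihood itself, we need to control
$$T_n=\E\,d_{\mathrm{TV}}\big(P_{X_0,r_n(X_0)}^{\otimes k},\ \mathrm{Unif}[0,1]^{\otimes k}\big).$$
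This bounds the average error of the GPD model for all events involving the $k$ exceedances, given the threshold. In particular $K_n\le T_n+o(1)$, by the central limit theorem.

In this subsection the norm is Euclidean. Let $S_ru(x)$ be the average of $u$ over the sphere of radius $r$ about $x$. In polar coordinates, $P_{x,r}$ has density $S_{ry^{1/p}}f(x)/A_rf(x)$. We therefore study $V_r=S_r-A_r$. Put $\Psi(y)=\min(|y|,y^2)$ and note that $\Psi(y+z)\le4\Psi(y)+4\Psi(z)$. We say that $f$ has \emph{locally finite entropy} if $f\log(1+f)$ is locally integrable. Every continuous density has this property.

\begin{lemma}\label{lem_sph}
If $p\ge2$ and $f$ has locally finite entropy, then $\int_0^1\Psi\{V_rf(x)\}\,dr/r<\infty$ for almost every $x$.
\end{lemma}

\begin{proof}
The claim is local, so we may assume that $\int f\log(1+f)<\infty$. For $p\ge2$, the classical decay of the Fourier transforms of the sphere and the ball shows that the multiplier of $V_r$ is bounded by $C\min\{r|\omega|,(r|\omega|)^{-1/2}\}$. Plancherel's theorem gives
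\begin{equation}\label{eq_pl}
\int_0^\infty\|V_ru\|_2^2\,\frac{dr}r\le C\|u\|_2^2.
\end{equation}
If $E_iu=0$, the Poincar\'e inequality on cubes gives $|\int uw|\le C2^{-i}\|u\|_2\|\nabla w\|_2$ for all test functions $w$. Hence $\|\widehat u/|\omega|\|_2\le C2^{-i}\|u\|_2$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq_gain}
\|V_ru\|_2^2\le\frac Cr\int\frac{|\widehat u(\omega)|^2}{|\omega|}\,d\omega\le\frac C{2^ir}\|u\|_2^2.
\end{equation}

We refine \eqref{eq_CZ} by height. For $m\ge0$ let $f_m=f\mathbf 1\{2^m\le1+f<2^{m+1}\}$ and $u_{i,m}=(f_m-E_if_m)\mathbf 1_{\Omega_i}$. Then
$$\sum_i\|u_{i,m}\|_1\le2\|f_m\|_1,\qquad\sum_i\|u_{i,m}\|_2^2\le\|f_m\|_2^2\le2^{m+1}.$$
Outside $\Omega^*$ we have $V_ru_{i,m}=0$ for $2^ir\le1$. For almost every $(x,r)$ with $x\notin\Omega^*$, it follows that
$$V_rf=V_rf^\circ+\sum_m\ \sum_{i:\,1<2^ir\le4^m}V_ru_{i,m}+\sum_m\ \sum_{i:\,2^ir>4^m}V_ru_{i,m}.$$
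The first term is in $L^2(dx\,dr/r)$ by \eqref{eq_pl}. The second has norm at most $C\sum_mm\|f_m\|_1$ in $L^1(dx\,dr/r)$, which is finite by the entropy condition. For the third, fix $m$. By \eqref{eq_gain} and the Cauchy--Schwarz inequality in $i$,
$$\Big\|\sum_{i:\,2^ir>4^m}V_ru_{i,m}\Big\|_2^2\le C2^{-m}\sum_{i:\,2^ir>4^m}(2^ir)^{-1/2}\|u_{i,m}\|_2^2.$$
The integral of the right side against $dr/r$ is at most $C4^{-m}2^{m+1}$. The square roots of these bounds are summable, so the third term is in $L^2(dx\,dr/r)$. Thus $\Psi(V_rf)$ is integrable against $dx\,dr/r$ over $x\notin\Omega^*$. Let $M\to\infty$ as before.
\end{proof}

\begin{theorem}\label{thm_tv}
Let the norm be Euclidean, let $p\ge2$, and let $f$ have locally finite entropy. There is a positive square summable sequence $(\eps_\ell)$ such that, for every intermediate sequence, $T_n\to0$ along any sequence of sample sizes on which $\eps_{\ell(n)}\sqrt k\to0$.
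\end{theorem}

\begin{proof}
Let $h(x,r)^2=\int_0^1(\sqrt q-1)^2dy$, where $q$ is the density of $P_{x,r}$. Since $(\sqrt q-1)^2\le\Psi(q-1)$, at a regular point and for $r\le1$,
$$h(x,r)^2\le C_x\Big[\int_0^r\Psi\{V_sf(x)\}\Big(\frac sr\Big)^p\frac{ds}s+\Delta(x,r)^2\Big],$$
where $C_x$ depends only on $p$ and $\inf_{r\le1}A_rf(x)$. For $r\in I_j$ the integral is at most
$$C\sum_{i\ge j}2^{-p(i-j)}\int_{I_i}\Psi\{V_sf(x)\}\frac{ds}s,$$
which is summable in $j$ for almost every $x$ by Lemma \ref{lem_sph}. Together with \eqref{eq_Delta}, this shows that Lemma \ref{lem_transfer} applies to the Hellinger distance $h$. Hence $h(X_0,r_n(X_0))=O_P(\eps_{\ell(n)})$. The total variation distance between the $k$-fold products is at most $\min(1,\sqrt k\,h)$, and the result follows.
\end{proof}

\subsection{Limitation of the approximation}

Unlike Theorem \ref{thm_upper}, this result depends on the shape of the ball and on the size of the density. In the following theorem, part (a) includes the case $p=1$ of the Euclidean distance. A set $\cN$ has upper logarithmic density one if $\limsup_N(\log N)^{-1}\sum_{n\in\cN,\,n\le N}1/n=1$.

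\begin{theorem}\label{thm_need}
\begin{itemize}
\item[(a)] For the maximum norm on $\R^p$, $p\ge1$, and any intermediate sequence, there is a continuous density on $[0,1]^p$ with values in $[1/2,3/2]$ for which $T_n\to1$.
\item[(b)] Fix any norm and let $k_n=\lceil\log n\rceil$. If $\kappa\ge0$ is nondecreasing and $\kappa(t)=o(\log t)$, there is a density with $\int f\kappa(f)<\infty$ for which $T_n\to1$ along a set of upper logarithmic density one.
\end{itemize}
\end{theorem}

\begin{proof}
Both densities live on the unit cube. We condition on $X_0=x$ and $r_n(X_0)=r$. By Lemma \ref{lem_basic}, we may assume that $r\ge1/n$ and that $B(x,r)$ lies in the cube, since this has probability tending to one.

(a) Choose increasing $n_l$ with $k_n\ge16^l$ for $n\ge n_l$. Choose $\omega_l\in2\pi\mathbb N$ with $\omega_l\ge4^ln_{l+1}$ and $\omega_{l+1}\ge2\omega_l$, and put
$$f(x)=1+\sum_{l\ge2}2^{-l}\cos(\omega_l\bar x).$$
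Let $n_l\le n<n_{l+1}$, so that $\omega_lr\ge4^l$. If $Z$ is uniform on $B(0,r)$, then $\|Z\|$ has density $ps^{p-1}/r^p$ on $[0,r]$, and $|\E\cos(\omega\|Z\|)|\le C/(\omega r)$. The ratio $|\bar Z|/\|Z\|$ is independent of $\|Z\|$. It equals one with probability $1/p$ and is otherwise uniform on $[0,1]$. We claim that, uniformly in $m$,
$$\E\{\cos(\omega_m\bar Z)\cos(\omega_l\|Z\|)\}=\frac{\mathbf 1\{m=l\}}{2p}+O(4^{-l}).$$
If $m<l$, or if the ratio equals one, condition on the ratio and expand the product of cosines. All resulting frequencies are at least $\omega_l/2$ in absolute value, except the zero frequency that gives the main term. For $m\ge l$ and $p\ge2$, the uniform part contributes at most $\E(\omega_m\|Z\|)^{-1}\le2/(\omega_lr)$. This proves the claim.

Consequently, the distance $D$ of a neighbor satisfies
$$\E\cos(\omega_lD)=\frac{2^{-l}\cos(\omega_l\bar x)}{2pA_rf(x)}+O(4^{-l}),$$
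whereas this mean is $O(4^{-l})$ in the GPD model. Under both laws, the average over $k$ neighbors has standard deviation at most $4^{-l}$. Also $|\cos(\omega_l\bar X_0)|\ge2^{-l/2}$ with probability tending to one. By Chebyshev's inequality the average separates the two laws, so $T_n\to1$.

(b) Divide the cube into $m_l^p$ equal cells, and let $\Gamma_l$ be the union of the cubes of side $m_l^{-p-2}$ at their centers. Its volume is $1/d_l$, where $d_l=m_l^{p(p+1)}$. Put
$$f=\pi_0\mathbf 1_{[0,1]^p}+\sum_{l\ge1}\pi_ld_l\mathbf 1_{\Gamma_l},\qquad\pi_l=\frac{l^2}{\log m_l},\qquad\pi_0=1-\sum_{l\ge1}\pi_l.$$
Let the integers $m_l$ grow so fast that $\pi_0\ge1/2$, that $\sum_l\pi_l\kappa(d_l)<\infty$, and that $\pi_ld_l\ge1+\sum_{1\le i<l}\pi_id_i$. Almost every point lies in finitely many $\Gamma_l$. If $l$ is the largest such index, then $f\le2\pi_ld_l\le d_l$ at that point. Hence $\int f\kappa(f)\le\kappa(1)+2\sum_l\pi_l\kappa(d_l)<\infty$.

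The ranges $m_l^{1/(2l)}\le n\le m_l^{1/2}$ form a set of upper logarithmic density one. In the $l$th range, $k\pi_l\ge l/2$, and $r\ge m_l^{-1/2}$ is much larger than a cell. For large $l$, each neighbor thus lies in $\Gamma_l$ with probability at least $\pi_l/\{2A_rf(x)\}$. Since $A_{r_n(X_0)}f(X_0)=O_P(1)$, at least one neighbor does so with probability tending to one. However, the set of distances from $x$ to points of $\Gamma_l$ has length at most $Cm_l^{-2}$. In the GPD model, one of the $k$ distances falls in this set with probability at most $Ckm_l^{-2}/r\le C/m_l$. Hence $T_n\to1$ along these ranges.
\end{proof}

\section{Application}\label{sec_app}

\subsection{A series test for sample sizes}

The upper and lower bounds involve the same class of sequences, so together they give an exact criterion. For an infinite set $\cN$ of sample sizes and positive weights $w_n$, define
$$\Sigma(\cN,w)=\sum_{\ell\ge0}\max\{w_n^{-2}:n\in\cN,\ \ell(n)=\ell\}.$$
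Each maximum is over a finite set, and an empty maximum is zero.

\begin{theorem}\label{thm_series}
Let $(k_n)$ be intermediate, and consider one of the following three cases:
\begin{itemize}
\item[(i)] $e_n=L_n$ and $w_n=\log k_n$, for any norm and the class of all densities;
\item[(ii)] $e_n=K_n$ and $w_n=\sqrt{k_n}$, for any norm and the class of all densities;
\item[(iii)] $e_n=T_n$ and $w_n=\sqrt{k_n}$, for the Euclidean norm, $p\ge2$, and the class of densities of locally finite entropy.
\end{itemize}
If $\Sigma(\cN,w)=\infty$, then $\liminf_{n\in\cN}e_n=0$ for every density in the class. If $\Sigma(\cN,w)<\infty$, there is a continuous density with $\liminf_{n\in\cN}e_n>0$.
\end{theorem}

\begin{proof}
Take $(\eps_\ell)$ from Theorem \ref{thm_upper} or Theorem \ref{thm_tv}. If $w_n\eps_{\ell(n)}$ is bounded away from zero on $\cN$, then $\Sigma(\cN,w)\le C\sum_\ell\eps_\ell^2<\infty$. So if the series diverges, $w_n\eps_{\ell(n)}\to0$ along a subsequence of $\cN$, and $e_n\to0$ along it. If the series converges, apply Theorem \ref{thm_lower} with $c_\ell^2$ equal to its $\ell$th term. In case (iii), use also $K_n\le T_n+o(1)$.
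\end{proof}

Since $w_n\to\infty$, the series converges for every sufficiently sparse $\cN$. No intermediate sequence therefore works for all continuous densities along all sample sizes, and the exceptional set in the next result cannot be avoided.

\subsection{The number of neighbors}

\begin{theorem}\label{thm_main}
Let $(k_n)$ be intermediate and nondecreasing. In each case of Theorem \ref{thm_series}, $e_n\to0$ for most $n$ for every density in the class if and only if $w_n^2=O(\log n)$. That is, the condition is
$$\log k_n=O(\sqrt{\log n})\ \text{ for }L_n,\qquad k_n=O(\log n)\ \text{ for }K_n\text{ and }T_n.$$
If it fails, then for some continuous density $e_n$ stays bounded away from zero along a set of upper logarithmic density one.
\end{theorem}

\begin{proof}
Suppose that $w_n^2=O(\log n)$. Then $\log k_n=o(\log n)$, and so $w_n^2\le C\{1+\ell(n)\}$. Fix a density and $\delta>0$, and assume that $\cN=\{n:e_n>\delta\}$ is infinite. By Theorem \ref{thm_series}, $\Sigma(\cN,w)<\infty$. Hence $\sum_{\ell\in\ell(\cN)}1/(1+\ell)<\infty$, and by Kronecker's lemma the set $\ell(\cN)$ has natural density zero.

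It remains to pass from scales to sample sizes. Let $\Lambda(y)$ be the length of $[0,y]\cap\bigcup_{\ell\in\ell(\cN)}[\ell,\ell+2]$. This function is nondecreasing, $1$-Lipschitz and $o(y)$. With $y_n=\log(n/k_n)$ we have $y_{n+1}=y_n+\log(1+1/n)-\log(k_{n+1}/k_n)$, and therefore
$$\Lambda(y_{n+1})-\Lambda(y_n)\ge\mathbf 1\{n\in\cN\}\log(1+1/n)-\log(k_{n+1}/k_n).$$
Summing over $n<N$ gives
$$\sum_{n\in\cN,\ n<N}\log(1+1/n)\le\Lambda(\log N)+\log k_N=o(\log N).$$
Thus $e_n\to0$ for most $n$.

If $w_n^2/\log n$ is unbounded, choose $N_m\to\infty$ with $w_{N_m}^2\ge m^3\log N_m$. The union $\cN$ of the ranges $N_m\le n\le N_m^m$ has upper logarithmic density one. On the $m$th range, $\ell(n)$ takes at most $1+m\log N_m$ values and $w_n\ge w_{N_m}$. Hence $\Sigma(\cN,w)\le C\sum_mm^{-2}<\infty$, and Theorem \ref{thm_series} provides the density.
\end{proof}

The exceptional sample sizes can be averaged out by randomization. Train on $N=\lfloor n^V\rfloor$ of the points with $k_N$ neighbors, where $V$ is independent of the data and uniform on $[1/2,1]$. Since $P(N=m)\le2/(m\log n)$, the condition of Theorem \ref{thm_main} gives $\E e_N\to0$ along all $n$.

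\subsection{A perturbed Gaussian class}

Let $g$ be the standard Gaussian density and $\alpha=0.05$, and let $U$ be the open central ball of probability $0.06$. Apply Theorem \ref{thm_lower} with $\eta=0.01$ and $c_\ell=(1+\ell)^{-1/2}/\log(2+\ell)$. We obtain one continuous density that is within one percent of $g$ and equal to $g$ outside $U$.

Since $\ell(n)\le\log n$, the assumption of Theorem \ref{thm_lower}(b) holds along all sample sizes whenever $\log k_n\ge(\log n)^{1/2+\delta}$ eventually, for some $\delta>0$. This includes every $k_n=\lfloor n^a\rfloor$ with $0<a<1$. For all these choices, each fixed point outside $U$ is marked as known with probability tending to one, however far in the tail it lies. The limiting power against any unknown class located outside $U$ is zero. Yet the density satisfies the assumptions of \citet{ve}, and $\widehat\xi_n(x)\to-1/p$ in probability at every point.

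The unextrapolated radius does not have this defect. By Lemma \ref{lem_basic} and the last part of the proof of Theorem \ref{thm_upper}, replacing $\widehat\xi_n$ by $-1/p$ in $\widehat\rho_n$ gives $L_n\to0$ for every density and every intermediate sequence.

\section{Conclusion}

The distances from a typical point satisfy a second order condition automatically: the bias of their shape estimate is square summable over scales. Continuity of the density adds nothing to this. For most sample sizes, it allows $k$ of order $\log n$ for inference on the shape and $k$ up to $\exp(C\sqrt{\log n})$ for the extrapolation in the GPDC, and neither range can be enlarged. For the full GPD likelihood the choice of distance also matters, since the Euclidean norm admits an unbounded $k$ and the maximum norm does not.

These results are asymptotic and concern the worst case. For a H\"older density, \eqref{eq_bias} shows that the bias decays like a power of $k/n$, and the radius test with $k=\lfloor n^a\rfloor$ is consistent. Our counterexamples show that such a choice relies on smoothness, but they do not say at which sample sizes the failure becomes visible. It remains open whether the same thresholds hold for data on rectifiable sets of unknown dimension, where the shape cannot be replaced by a known constant. The square function of \citet{tt} is a natural starting point for that question.

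\end{document}
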